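\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Synthesis of Gaussian Trees over Noisy Links\\ and the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A latent Gaussian tree generates its leaves by forwarding a signal, uncoded, through layers of Gaussian channels. We ask whether another scheme on the same tree can generate the same leaves, with vanishing total variation, using less total link capacity. The competing schemes may use any channels, block codes and private randomness, but no feedback or free common randomness. We prove that they cannot when the tree satisfies an explicit condition that places no limit on its depth, and that they can when some link joins two weakly observed parts. On the $d$-ary tree with edge correlation $\theta$, the change occurs within $\Theta(d^{-1/2})$ of the Kesten--Stigum threshold $d\theta^2=1$. Uncoded synthesis is exactly optimal at every depth if $d\theta^2\ge 1+K/\sqrt d$, where $K$ is an absolute constant. It is suboptimal at all large depths if $d\theta^2<1+1/(2\sqrt d)$. For paths we find the minimum cost exactly, in terms of Wyner's common information.
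\end{abstract}

\section{Introduction}

Suppose that several terminals must output sequences which look, jointly, like independent samples of a given Gaussian vector. If the vector is the set of leaves of a latent Gaussian tree, the model itself suggests a method. The root draws a Gaussian sequence, and each hidden node passes what it receives to its children through additive Gaussian noise.

Moharrer, Wei, Amariucai and Deng \cite{source,layered} viewed a Gaussian tree in this way, as a layered network of channels. They built a successive synthesis scheme on it, found achievable rates, and left the converse open. Behind this lies a basic question: is the latent tree the cheapest way of producing its own leaves? We study it with the cost that a network of physical channels would pay, namely the information carried by each link, summed over the links.

Most of what is known concerns noiseless links. Wyner's common information \cite{wyner} is the least rate of a single index shared by all terminals, and it is attained by soft covering \cite{hanverdu,cuff}. It was computed for Gaussian pairs in \cite{xu} and for Gaussian stars in \cite{hasan}. Lines of noiseless links are treated in \cite{vellambi}. For a single noisy link, the channel noise can help with the synthesis \cite{haddadpour,obead}. Hence a noisy link cannot be replaced by a bit pipe of the same capacity, as it can in reliable communication \cite{koetter}. Exact optimality of uncoded transmission is known for some shallow estimation networks, such as that of \cite{gastpar}. We know of no earlier converse of this kind for synthesis over arbitrarily many layers.

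In this paper we prove such a converse. There are two reasons not to expect one. Uncoded relays accumulate noise, whereas decoding relays do not. Also, only the leaves have to look Gaussian, so the hidden nodes are free to hold discrete codewords. The following example shows that the second point matters.

\begin{ex}\label{ex:two}
Two hidden nodes have correlation $0.9$. Each has $m$ leaves, attached with squared correlation $1/3$. In the uncoded scheme the middle link carries $\frac12\log(1/0.19)\approx0.83$ nats. Alternatively, the two nodes can share the index of a codeword and add their own noise to it. For $m=2$, an index of $0.52$ nats per sample is enough (Appendix~\ref{app:nec}), and the other links are unchanged. For $m=100$, Theorem~\ref{thm:suff} shows that no scheme has a lower total cost than the uncoded one.
\end{ex}

What decides the matter is how well the leaves observe the hidden nodes. If they observe them well, the hidden states are forced to behave like the latent Gaussian variables, and this property passes from each layer to the one above. On a regular tree, the leaves keep information about a distant root exactly when $d\theta^2>1$. This is the Kesten--Stigum condition \cite{ks,mrs}. Our main result, Theorem~\ref{thm:ks}, shows that it also governs the optimality of uncoded synthesis, with a correction of order $d^{-1/2}$.

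The converse starts from Ozarow's device \cite{ozarow,wang} of adding an observation that makes two variables conditionally independent. In our setting it gives a bound for one link with error terms, which measure how far the rest of the scheme is from Gaussian. The main work is to show that the neighboring links pay for these errors, with constants that do not deteriorate with depth.

\section{Problem Formulation}

\subsection{The signal model}
Let $T$ be a finite rooted tree whose root has at least two children. Write $\ch(u)$ for the set of children of $u$. A link is named after its lower endpoint, and $\sum_v$ runs over all links. The root variable is $\cN(0,1)$, and
\begin{equation}\label{eq:model}
Y_v=\theta_vY_u+\sqrt{1-\theta_v^2}\,Z_v,\qquad v\in\ch(u),
\end{equation}
where the $Z_v$ are independent $\cN(0,1)$ variables and $0<|\theta_v|<1$. The leaves form the observed vector $\mathbf X$, and all other nodes are hidden. Changing the signs of variables, we assume $\theta_v>0$. Logarithms are natural.

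Equation \eqref{eq:model} is a Gaussian channel with unit input power and capacity
\[
c_v=I(Y_u;Y_v)=\tfrac12\log\frac1{1-\theta_v^2}.
\]
We put $C(T)=\sum_vc_v$. A set of leaves $\mathbf X_A$ observes a standard Gaussian variable $Y$ at \emph{signal-to-noise ratio} (SNR) $s$ if $I(Y;\mathbf X_A)=\frac12\log(1+s)$.

\subsection{Synthesis schemes and their cost}
A \emph{scheme} of block length $N$ is a family of random states $M_v$, one for each node, which is Markov on $T$. The hidden states take values in arbitrary standard Borel spaces. The state of a leaf is its output, a vector in $\mathbb R^N$.

A vector $(R_v)$ is \emph{achievable} if there are schemes with $N\to\infty$ such that the total variation distance between the outputs and $N$ independent copies of $\mathbf X$ tends to zero, and
\[
\limsup\tfrac1NI(M_u;M_v)\le R_v,\qquad v\in\ch(u).
\]
Let $R^*(T)$ be the infimum of $\sum_vR_v$. The \emph{uncoded scheme} $M_v=Y_v^N$ shows that $R^*(T)\le C(T)$.

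This definition covers physical networks. Suppose that the links are independent memoryless channels, each used $N$ times without feedback, and that the nodes process their inputs arbitrarily. Let the state of a hidden node be its received block together with its private randomness. Then $I(M_u;M_v)/N$ is at most the capacity of the link, so our converses bound the capacities of all such networks. Our constructions use only Gaussian links and links that carry an index.

The states may include the Bernoulli sign inputs of \cite{source}. We note one difference: the rates in \cite{source} pool all the links of a layer, whereas we charge each link separately.

We call $T$ \emph{rigid} if every achievable vector satisfies
\begin{equation}\label{eq:rigid}
\sum_v(R_v-c_v)\ \ge\ \frac1{30}\sum_v(c_v-R_v)^+ .
\end{equation}
A rigid tree has $R^*(T)=C(T)$, and $(c_v)$ is the only optimal vector. Whatever is saved on some links is paid back, with a surcharge, on the others.

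\section{Main Results}

\subsection{The case with strongly observed hidden nodes}
Fix $\eta\in(0,1]$. Put $s_v=\infty$ at the leaves, and define upwards
\begin{equation}\label{eq:rec}
\gamma_v=\frac{\theta_v^2}{1-\theta_v^2+(1+\eta)/s_v},\qquad s_u=\sum_{v\in\ch(u)}\gamma_v .
\end{equation}
With $\eta=0$, this recursion would give the SNR at which the leaves below $u$ observe $Y_u$. Thus $s_u$ is a discounted SNR. Put $\omega_v=0$ at the leaves, and for a hidden $v\in\ch(u)$ put
\[
\omega_v=\frac{4(1+\eta)}{\eta}\cdot\frac{\theta_v^2}{(1-\theta_v^2)^2\,s_v\,(s_u-\gamma_v)} .
\]
The following theorem and its corollary are proved in Appendix~\ref{app:suff}.

\begin{thm}\label{thm:suff}
{\it Suppose that for some $\eta\in(0,1]$, every hidden node $u$ and every $v\in\ch(u)$ satisfy
\[
s_v>\frac{\theta_v^2}{1-\theta_v^2},\quad \omega_v<1,\quad
\frac{\gamma_v}{s_u}\Big(1+\!\sum_{f\in\ch(u)}\!\omega_f\Big)<\frac14 .
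\]
Then $T$ is rigid.}
\end{thm}

The first two conditions ask that both ends of a link be well observed. The third asks that no child dominate its family, and it requires at least five children. With $\eta=1$, the conditions hold in Example~\ref{ex:two} for $m=100$, and on the $16$-ary tree with $\theta^2=1/2$ at every depth. For weak edges they follow from a local Kesten--Stigum condition, whatever the shape of the tree.

\begin{cor}\label{cor:weak}
{\it Let $0<g\le1$. If $\theta_v\le g^2/100$ on every link, and $\sum_{v\in\ch(u)}\theta_v^2\ge1+g$ at every hidden node, then $T$ is rigid.}
\end{cor}

\subsection{The case with weakly observed hidden nodes}
The condition $\omega_v<1$ compares a product of two SNRs with $\theta_v^2/(1-\theta_v^2)^2$. A condition of this form is necessary, as we show in Appendix~\ref{app:nec}.

\begin{thm}\label{thm:nec}
{\it Let a link of correlation $\theta$ join two hidden nodes $u$ and $v$. Suppose that the leaves on the side of $v$ observe $Y_v$ at SNR $s_A$, and that the other leaves observe $Y_u$ at SNR $s_B$. If
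\[
4s_As_B<\frac{\theta^2}{(1-\theta^2)^2},
\]
then the rate of this link can be made smaller than its uncoded rate, with all other rates unchanged. In particular $R^*(T)<C(T)$.}
\end{thm}

Without branching, the optimal scheme is digital between its hidden nodes. The proof is in Appendix~\ref{app:path}.

\begin{thm}\label{thm:path}
{\it Let $T$ be a path of $k\ge2$ links between two leaves of correlation $\rho>0$. Let $C_W=\frac12\log\frac{1+\rho}{1-\rho}$ be their Wyner common information. Then
\[
R^*(T)=\tfrac12\log\frac1{1-\rho^2}+(k-1)\,C_W .
\]
For $k\ge3$ this is less than $C(T)$.}
\end{thm}

\section{The Threshold on Regular Gaussian Trees}

Let $T_L$ be the complete $d$-ary tree of depth $L$, with $d\ge2$ and correlation $\theta$ on every link. Theorem~\ref{thm:suff} gives up part of the SNR at each layer, which is too wasteful close to $d\theta^2=1$. In Appendix~\ref{app:ks} we avoid most of this loss by letting the noise in each subtree smooth its siblings. This determines the order of the correction to the Kesten--Stigum threshold.

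\begin{thm}\label{thm:ks}
{\it There is an absolute constant $K$ for which the following hold.
\begin{enumerate}
\item[(a)] If $d\theta^2\ge1+K/\sqrt d$, then $T_L$ is rigid for every $L$.
\item[(b)] If $d\theta^2<1+1/(2\sqrt d)$, then $R^*(T_L)<C(T_L)$ for all large $L$.
\item[(c)] If $d\theta^2<1$, then $\limsup_{L}R^*(T_L)/C(T_L)<1$.
\end{enumerate}}
\end{thm}

In case (a), an optimal scheme must spend the full rate $\frac12\log\frac1{1-\theta^2}$ on every link, however far it is from the leaves. In case (c), our scheme spends $O((d\theta^2)^l)$ on a link at height $l$.

\section{Conclusion}
We have shown that a Gaussian tree whose hidden nodes branch enough and are observed well enough is its own optimal synthesizer, at any depth. On regular trees of large degree this holds almost down to the Kesten--Stigum threshold, and it fails below it. Our constant $K$ is large, and we have not determined what happens between the bounds (a) and (b). The value of $R^*(T_L)$ below the threshold also remains open.

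\appendices

\section{Preliminaries}\label{app:pre}

We use four standard facts.

\emph{Soft covering} \cite{hanverdu,cuff}. If $R>I(W;X)$, then a uniform word from a random i.i.d.\ codebook of rate $R$, sent through the memoryless channel from $W$ to $X$, gives the i.i.d.\ law of $X$ up to vanishing expected total variation.

\emph{Entropy power inequality} \cite{lieb}. For independent random vectors $E_i$ and weights $k_i\ge0$ with sum one, $h(\sum\sqrt{k_i}E_i)\ge\sum k_ih(E_i)$.

\emph{Talagrand's inequality} \cite{talagrand}. If $Q=\cN(\mu,\sigma^2I)$, then the quadratic Wasserstein distance satisfies $W_2^2(P,Q)\le2\sigma^2D(P\|Q)$.

\emph{Smoothing.} For $\phi=\cN(0,\sigma^2I)$ and any $P,Q$, joint convexity of divergence gives $D(P*\phi\|Q*\phi)\le W_2^2(P,Q)/(2\sigma^2)$.

\subsection{Statistics}
Fix a sequence of schemes that achieves $(R_v)$. The \emph{nominal} value of a quantity is its value under the uncoded scheme. Let each leaf replace its output by zero when its squared norm exceeds $2N$. This increases no cost, and the total variation still tends to zero. After this change, all second moments of the outputs, averaged over time, converge to their nominal values.

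A \emph{statistic} is a sequence obtained by applying, at each time, one fixed linear form to the outputs and adding auxiliary i.i.d.\ Gaussian noise of positive variance. The auxiliary noise is independent of the scheme. Statistics of disjoint subtrees use independent noises, and a term $\cN(0,\sigma^2)$ in a sum denotes fresh noise. A statistic $S$ \emph{estimates $w$ with error $\sigma^2$} if it uses only leaves in the subtree of $w$ and, nominally, $S-Y_w$ is independent of $Y_w$ and has variance $\sigma^2$.

Let $H$ be a statistic, or a pair of statistics with nondegenerate auxiliary noise. Then
\begin{equation}\label{eq:entropy}
\liminf h(H)/N\ \ge\ \text{its nominal value}.
\end{equation}
To see this, let $p$ and $q$ be the actual and nominal densities. With probability tending to one, $p(H)\le2q(H)$ and $-\frac1N\log q(H)$ is close to the nominal value. On the remaining event, the auxiliary noise ensures that $\log p\le O(N)$.

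\subsection{Two deficits}
Write $\mmse(S|M)=\frac1NE\|S-E[S|M]\|^2$. For a hidden node $w$, let $V=\Var(S|Y_w)$ be the nominal conditional variance, and define
\begin{align*}
\alpha(S|w)&=1-\mmse(S|M_w)/V,\\
\delta(S|w)&=\tfrac2N\,E\,D\big(P_{S|M_w}\,\big\|\,\cN(E[S|M_w],VI)\big).
\end{align*}
Both are nominally zero. We have $\delta\ge0$, while $\alpha$ can have either sign. Expanding the divergence gives
\begin{equation}\label{eq:def}
\tfrac2Nh(S|M_w)=\log(2\pi eV)-\alpha(S|w)-\delta(S|w).
\end{equation}
Each proof uses finitely many such quantities, and they are bounded in $N$. We pass to a subsequence along which they all converge, and work with the limits.

\begin{lem}\label{lem:family}
{\it Let $u$ be a hidden node.

(i) For $f\in\ch(u)$ let $G_f$ estimate $f$, and put $\gamma_f=\theta_f^2/\Var(G_f|Y_u)$. If $\lambda_f\ge0$ and none of the numbers $\sqrt{\lambda_f\gamma_f}$ exceeds the sum of the others, then $\sum_f\lambda_f\,\alpha(G_f|u)\ge0$.

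(ii) Let the statistics $S_i$ use the subtrees of disjoint sets of children of $u$. Let $S=\sum b_iS_i$, possibly with fresh noise added, and put $k_i=b_i^2\Var(S_i|Y_u)/\Var(S|Y_u)$. Then
\[
\alpha(S|u)=\sum k_i\alpha(S_i|u),\qquad \delta(S|u)\le\sum k_i\delta(S_i|u).
\]}
\end{lem}

\begin{IEEEproof}
(i) The $G_f$ are independent given $M_u$. Hence the Gram matrix of the vectors $E[G_f|M_u]/\sqrt{N\Var(G_f|Y_u)}$ has off-diagonal entries $\sqrt{\gamma_f\gamma_{f'}}$ and diagonal entries $\gamma_f+\alpha(G_f|u)$. The hypothesis says that the lengths $\sqrt{\lambda_f\gamma_f}$ close up into a polygon. So there are complex $z_f$ with $|z_f|^2=\lambda_f$ and $\sum z_f\sqrt{\gamma_f}=0$. Evaluate the Gram matrix at $z$. This polygon argument is familiar from factor analysis \cite{saunderson,hasan}.

(ii) Conditional variances add, which gives the first claim. The entropy power inequality, applied given $M_u$, and \eqref{eq:def} give $(\alpha+\delta)(S|u)\le\sum k_i(\alpha+\delta)(S_i|u)$. Subtract the first claim.
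\end{IEEEproof}

\section{The Inequality for One Link}\label{app:link}

\begin{lem}\label{lem:link}
{\it Let $v\in\ch(u)$ be hidden, and write $\theta=\theta_v$. Let $S$ estimate $v$ with error $\sigma^2$. Let $S'$ estimate $u$ with error $\sigma'^2$, without using the subtree of $v$. For $\eta\in(0,1]$ put $G=S+\cN(0,\eta\sigma^2)$ and
\[
\omega=\frac{4(1+\eta)}{\eta}\cdot\frac{\theta^2\sigma^2\sigma'^2}{(1-\theta^2)^2}.
\]
Assume that $\omega<1$, $\theta^2\sigma^2\le1-\theta^2$, $\alpha(S|v)\ge0$ and $\alpha(S'|u)\ge0$. Then, for some $\kappa_v\in[0,1]$,
\begin{equation}\label{eq:link}
2(R_v-c_v)\ge\delta(G|u)+(1+\kappa_v)\,\alpha(G|u)-p_v,
\end{equation}
where the penalty $p_v\ge0$ is
\[
p_v=\delta(S|v)+2\alpha(S|v)+\omega\big(\delta(S'|u)+\alpha(S'|u)\big).
\]}
\end{lem}

\begin{IEEEproof}
Put
\[
j=\frac\theta{1-\theta^2},\quad \beta=\frac\eta{1+\eta},\quad \epsilon=\frac1{2j\sigma^2},\quad B=\frac\beta{4j^2\sigma^2}.
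\]
Then $\sigma'^2=\omega B$. Add noise to $S'$ to obtain $S''$, which estimates $u$ with error $B$. By Lemma~\ref{lem:family}(ii),
\begin{equation}\label{eq:dilute}
\alpha(S''|u)=\omega\,\alpha(S'|u),\qquad\delta(S''|u)\le\omega\,\delta(S'|u).
\end{equation}
Let $F=S''+\epsilon S$ and $H=(G,F)$. Since $I(M_u;M_v|H)\ge0$,
\begin{align}
I(M_u;M_v)\ge{}&h(H)-h(H|M_u)\notag\\
&-h(H|M_v)+h(H|M_u,M_v).\label{eq:oz}
\end{align}

We first check that \eqref{eq:oz} is nominally an equality. Given $(y_u,y_v)$, the law of $G$ depends only on $y_v$. Given also $G$, the variable $F$ is Gaussian, with mean $y_u+\epsilon\beta y_v+\epsilon G/(1+\eta)$ and variance $B+\epsilon^2\beta\sigma^2=2B$. So the coefficient of $y_uy_v$ in the log-likelihood is $-\epsilon\beta/(2B)=-j$. In the log of the prior density it is $+j$. Hence $Y_u$ and $Y_v$ are independent given $H$, and the nominal value of the right side of \eqref{eq:oz} is $Nc_v$.

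Let $\Delta$ denote $2/N$ times the excess of an entropy over its nominal value. By \eqref{eq:entropy}, $\Delta h(H)\ge0$. To bound the other three terms, note that $S$ and $S''$ are independent given $M_u$, given $M_v$, and given both. Write $a=\alpha(S|v)$.

\emph{Conditioning on $M_u$.} Let $V=1-\theta^2+\sigma^2$, $n=\eta\sigma^2$ and $\lambda=\epsilon V/(V+n)$. The bound
\[
h(H|M_u)\le h(G|M_u)+h(F-\lambda G|M_u)
\]
is nominally an equality. The nominal conditional variance of $F-\lambda G$ is $V_0=B+\epsilon^2Vn/(V+n)$. Its actual value is
\[
V_0-B\,\alpha(S''|u)-\frac{\epsilon^2n^2}{V+n}\,\alpha(G|u)\le V_0\big(1-\kappa_v\alpha(G|u)\big),
\]
where $\kappa_v=\epsilon^2n^2/((V+n)V_0)\le n/V\le1$. By \eqref{eq:def} and the Gaussian maximum entropy bound,
\[
\Delta h(H|M_u)\le-\delta(G|u)-(1+\kappa_v)\,\alpha(G|u).
\]

\emph{Conditioning on $M_v$.} The vector $U=E[S|M_v]$ satisfies $\frac1NE\|U\|^2=1+\sigma^2a$ and $\frac1NE\langle U,S''\rangle=\frac1NE\langle S,S''\rangle=\theta$. Estimating $S''$ linearly from $U$ gives
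\begin{align*}
\mmse(S''|M_v)&\le1+B-\frac{\theta^2}{1+\sigma^2a}\\
&\le1-\theta^2+B+\theta^2\sigma^2a\\
&\le(1-\theta^2+B)(1+a).
\end{align*}
Also $\mmse(S|M_v)\le\sigma^2$. The determinant of the time-averaged conditional covariance of $H$ is nondecreasing in both of these errors. It is affine in $\mmse(S''|M_v)$, with nonnegative coefficients. So it is at most $1+a$ times its nominal value, and $\Delta h(H|M_v)\le a$.

\emph{Conditioning on both.} Let $\Sigma$ be the nominal conditional covariance of $H$, and $\hat\Sigma$ the actual time-averaged one. Given both states, $S$ has law $P_{S|M_v}$ and $S''$ has law $P_{S''|M_u}$. Compare $H$ with the Gaussian law of the same conditional mean and covariance $\Sigma$ at each time. By data processing, $2/N$ times the mean divergence is at most $\delta(S|v)+\delta(S''|u)$. Therefore
\[
\Delta h(H|M_u,M_v)\ge\mathrm{tr}(\Sigma^{-1}\hat\Sigma)-2-\delta(S|v)-\delta(S''|u).
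\]
Let $\Sigma_1,\Sigma_2\preceq\Sigma$ be the rank-one contributions of $S$ and $S''$ to $\Sigma$. Then $\hat\Sigma=\Sigma-a\Sigma_1-\alpha(S''|u)\Sigma_2$ and $\mathrm{tr}(\Sigma^{-1}\Sigma_i)\le1$. So the trace above is at least $2-a-\alpha(S''|u)$.

Substituting the four bounds in \eqref{eq:oz} and using \eqref{eq:dilute} gives \eqref{eq:link}.
\end{IEEEproof}

For a leaf $v$ we always take $G_v=M_v+\cN(0,\tau)$, with $\tau>0$ small. We have $I(M_u;M_v)\ge h(G_v)-h(G_v|M_u)$. By \eqref{eq:entropy} and \eqref{eq:def}, inequality \eqref{eq:link} then holds with $\kappa_v=p_v=0$, up to an error that depends only on $\theta_v$ and $\tau$ and vanishes as $\tau\to0$.

In both converse proofs we choose a statistic $G_v$ for every link, and write $\alpha_v=\alpha(G_v|u)$ and $\delta_v=\delta(G_v|u)$ for $v\in\ch(u)$. The next lemma says what must be shown about the penalties.

\begin{lem}\label{lem:sum}
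{\it Suppose that, for every achieving sequence of schemes and every small $\tau$, inequality \eqref{eq:link} holds at all hidden non-root nodes and
\begin{equation}\label{eq:pen}
\sum_vp_v\le\frac34\sum_v\delta_v+\sum_v\pi_v\alpha_v
\end{equation}
with some $\pi_v\in[0,\frac12]$. Suppose also that each $\gamma_f$ of Lemma~\ref{lem:family}(i) is at most a quarter of the total over its family. Then $T$ is rigid.}
\end{lem}

\begin{IEEEproof}
In one family, let $w_f\le\frac14$ be the shares of the $\gamma_f$, and take any $\lambda_f\in[0.4,2.1]$. Then $\sqrt{\lambda_fw_f}<0.73$. Since $\sqrt w\ge2w$ for $w\le\frac14$, the other terms sum to at least $2\sqrt{0.4}\cdot\frac34>0.94$. So Lemma~\ref{lem:family}(i) applies. The choice $\lambda_f=1+\kappa_f-\pi_f-0.1\,\mathrm{sign}(\alpha_f)$ gives
\[
\sum_v(1+\kappa_v-\pi_v)\alpha_v\ge0.1\sum_v|\alpha_v|.
\]
Put $\Lambda=\sum_v(\delta_v+|\alpha_v|)$. Summing \eqref{eq:link} and using \eqref{eq:pen}, we obtain
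\[
2\sum_v(R_v-c_v)\ge\Lambda/10-o_\tau(1).
\]
Inequality \eqref{eq:link} also gives $2(c_v-R_v)^+\le2|\alpha_v|+p_v+o_\tau(1)$, so that
\[
2\sum_v(c_v-R_v)^+\le3\Lambda+o_\tau(1).
\]
Eliminate $\Lambda$ and let $\tau\to0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:suff} and Corollary~\ref{cor:weak}}\label{app:suff}

Run the recursion \eqref{eq:rec} with $\gamma_v=\theta_v^2/(1-\theta_v^2+\tau)$ at the leaves. The hypotheses are strict inequalities, so they still hold for small $\tau$. At the hidden nodes define, from the bottom up,
\[
S_u=\frac1{s_u}\sum_{f\in\ch(u)}\frac{\gamma_f}{\theta_f}\,G_f,\qquad G_u=S_u+\cN(0,\eta/s_u).
\]
By induction, $\gamma_f=\theta_f^2/\Var(G_f|Y_u)$, and $S_u$ estimates $u$ with error $1/s_u$. Let $S'_v$ be the analogous combination over $\ch(u)\setminus\{v\}$. It estimates $u$ with error $1/(s_u-\gamma_v)$.

In Lemma~\ref{lem:family}(ii), the weights of $S_u$ are $w_f=\gamma_f/s_u<\frac14$. Those of $S'_v$ are $w_f/(1-w_v)<\frac13$ for $f\ne v$. Use either set of weights as the $\lambda_f$ in Lemma~\ref{lem:family}(i). The numbers $\sqrt{\lambda_f\gamma_f}$ are then proportional to the weights themselves, so $\alpha(S_u|u)\ge0$ and $\alpha(S'_v|u)\ge0$. Hence Lemma~\ref{lem:link} applies to $S_v$ and $S'_v$, with $\omega=\omega_v$.

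Now add up the penalties. Include also the nonnegative term $\delta(S_u|u)+2\alpha(S_u|u)$ of the root. Lemma~\ref{lem:family}(ii) gives $\sum_vp_v\le\sum_f\pi_f(\delta_f+\alpha_f)$, where for $f\in\ch(u)$
\[
\pi_f=w_f\Big(2+\sum_{v\in\ch(u)\setminus\{f\}}\frac{\omega_v}{1-w_v}\Big)\le\frac12 .
\]
Lemma~\ref{lem:sum} completes the proof of the theorem.

For the corollary, take $\eta=g/2$ and write $\Theta_u=\sum_{v\in\ch(u)}\theta_v^2$. If every child of $u$ has $s_v\ge g/2$, then \eqref{eq:rec} gives $s_u\ge g\Theta_u/(2+2g)$. By induction, every hidden node has $s_u\ge g/2$ and $s_u\ge g\Theta_u/4$. Since $\gamma_v\le2\theta_v^2$, we get $\gamma_v/s_u\le4\cdot10^{-4}g^3$. In particular $s_u-\gamma_v\ge s_u/2$, and so
\[
\omega_v\le\frac{49\,\theta_v^2}{g^2s_u}<1,\qquad\sum_{v\in\ch(u)}\omega_v\le\frac{196}{g^3}.
\]
All three hypotheses of Theorem~\ref{thm:suff} follow.

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

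For $a,b\le1$ positive with $ab=\theta^2$, write
\[
Y_u=\sqrt a\,W+\sqrt{1-a}\,Z,\qquad Y_v=\sqrt b\,W+\sqrt{1-b}\,Z',
\]
with $W,Z,Z'$ independent and standard. The leaves observe $W$ at SNR
\[
s=\frac{a\,s_B}{1+(1-a)s_B}+\frac{b\,s_A}{1+(1-b)s_A}.
\]
We claim that $s<\theta^2/(1-\theta^2)$ for some choice of $a$. If $\theta^2\le s_B/s_A\le\theta^{-2}$, take $a=\theta\sqrt{s_A/s_B}$. Then $s\le2\theta\sqrt{s_As_B}$, which is small enough.

Otherwise we may assume by symmetry that $s_B<\theta^2s_A$, and we take $a=1$. With $z_A=(1-\theta^2)s_A$ and $z_B=(1-\theta^2)s_B$, the claim becomes $z_B+z_Az_B<\theta^2$. By hypothesis $z_Az_B<\theta^2/4$. Also $z_B^2<\theta^2z_Az_B$, so $z_B<\theta^2/2$. The claim follows.

Choose $R$ with $\frac12\log(1+s)<R<\frac12\log\frac1{1-\theta^2}$. Replace $W^N$ by a uniform word of a random Gaussian codebook of rate $R$. Nodes $u$ and $v$ share its index and add their own noises. The other nodes are generated outwards from this link by the Gaussian channels of the tree, which have the form \eqref{eq:model} in both directions.

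By soft covering, the expected total variation tends to zero. Averaged over the codebook, every node holds an i.i.d.\ standard Gaussian sequence. So we can fix codebooks for which the total variation vanishes and every node has average power $1+o(1)$. The chosen link then costs at most $R$, and every other link $f$ costs at most $c_f+o(1)$.

In Example~\ref{ex:two} with $m=2$, we have $s_A=s_B=1$ and $s\le1.8$, so $R=0.52$ suffices.

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

Number the states $M_0,\dots,M_k$ along the path. For $0<i<k$, the Markov property gives
\begin{align*}
I(M_i;M_0,M_k)&\le I(M_i;M_{i-1},M_k)\\
&=I(M_{i-1};M_i)+I(M_i;M_k)\\
&\quad-I(M_{i-1};M_k).
\end{align*}
Summing over $i$,
\[
\sum_{i=1}^kI(M_{i-1};M_i)\ge I(M_0;M_k)+\sum_{i=1}^{k-1}I(M_i;M_0,M_k).
\]
Add independent noises of variance $\tau$ to the two outputs, and call the results $G$ and $G'$. They are independent given $M_i$, so
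\begin{align*}
\mmse(G|M_i)+\mmse(G'|M_i)&=\mmse(G-G'|M_i)\\
&\le2(1-\rho+\tau)+o(1).
\end{align*}
Hence $h(G,G'|M_i)/N\le\log(2\pi e(1-\rho+\tau))+o(1)$. Using \eqref{eq:entropy} and letting $\tau\to0$, we get $\liminf I(M_i;M_0,M_k)/N\ge C_W$. Likewise, \eqref{eq:entropy} and the Gaussian upper bound on $h(G,G')$ give $\liminf I(M_0;M_k)/N\ge\frac12\log\frac1{1-\rho^2}$. This proves the lower bound.

For the upper bound, let all hidden nodes hold the same index of a Gaussian codebook of rate slightly above $C_W$. Each leaf outputs $\sqrt\rho$ times the codeword, plus noise of variance $1-\rho$. This is Wyner's scheme, so the total variation vanishes. The two end links cost at most $\frac12\log\frac1{1-\rho}+o(1)$ each. The total approaches $(k-2)C_W+\log\frac1{1-\rho}$, which is the stated value.

Finally, let $k\ge3$. Under the uncoded scheme the first inequality of this proof is strict for $i=2$, because $I(Y_1;Y_2|Y_0,Y_k)>0$. Hence $C(T)>R^*(T)$.

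\section{Proof of Theorem~\ref{thm:ks}}\label{app:ks}

\subsection{Part (a)}
Put $g=d\theta^2-1$ and $\zeta=1/\sqrt d$. Since $K/\sqrt d\le g<d$, we have $d>K^{2/3}$. Thus $d$ is large when $K$ is.

\emph{The statistics.} At a leaf let $S_v=G_v$, with error $\sigma_0^2=\tau$. Put $V_l=1-\theta^2+\sigma_l^2$. At a node $u$ of height $l+1$ define
\[
S_u=\frac1{d\theta}\Big(\sum_{f\in\ch(u)}S_f+\cN(0,\zeta dV_l)\Big).
\]
It estimates $u$ with error $\sigma_{l+1}^2=(1+\zeta)V_l/(d\theta^2)$. Let $G_u=S_u+\cN(0,\sigma_{l+1}^2)$, which corresponds to $\eta=1$. Unlike in Appendix~\ref{app:suff}, this last noise is not passed upwards. Finally, for $v\in\ch(u)$ let
\[
S'_v=\frac1{(d-1)\theta}\sum_{f\in\ch(u)\setminus\{v\}}G_f .
\]

\emph{The hypotheses of Lemma~\ref{lem:link}.} The numbers $z_l=(1-\theta^2)/\sigma_l^2$ satisfy
\[
z_{l+1}=\frac{1+g}{1+\zeta}\cdot\frac{z_l}{1+z_l}.
\]
This increasing map has the fixed point $(g-\zeta)/(1+\zeta)\ge g/4$. For small $\tau$, the initial value $z_0$ lies above the fixed point. So $z_l\ge g/4\ge K/(4\sqrt d)$ for every $l$. For large $K$ it follows that $\theta^2=(1+g)/d\le z_l$, and that at height $l$
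\[
\omega=\frac{8}{d-1}\Big(\frac1{z_l}+\frac2{z_l^2}\Big)\le\frac14 .
\]

In a family all the $\gamma_f$ are equal. By Lemma~\ref{lem:family}(i), the sum of the $\alpha_f$ over any two or more siblings is nonnegative. By Lemma~\ref{lem:family}(ii), $\alpha(S'_v|u)$ is the average of the $\alpha_f$ over $f\ne v$, so it is nonnegative. Also $\delta(S'_v|u)$ is at most the corresponding average of the $\delta_f$.

For a child $f$ of height $l$ we have
\[
\mmse(S_f|M_u)=V_l-\Var(G_f|Y_u)\,\alpha_f ,
\]
where $\Var(G_f|Y_u)\le2V_l$ is the same for all siblings. Hence
\begin{equation}\label{eq:alphaup}
0\le\alpha(S_u|u)\le\frac2d\sum_{f\in\ch(u)}\alpha_f .
\end{equation}
So Lemma~\ref{lem:link} applies at every hidden node below the root.

\emph{Passing Gaussianity upwards.} Write $\delta^*_u=\delta(S_u|u)$ at hidden nodes, and $\delta_f^*=0$ at leaves. We claim that
\begin{equation}\label{eq:deltaup}
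\delta^*_u\le\frac{48}{\sqrt d}\sum_{f\in\ch(u)}(\delta_f+\delta^*_f).
\end{equation}
If the children are leaves, this follows from Lemma~\ref{lem:family}(ii). Otherwise let them have height $l\ge1$, and write $\sigma^2=\sigma_l^2$ and $V=V_l$.

For two random sequences, take the $W_2$ distance between their conditional laws given $M_u$. Call its root mean square, divided by $\sqrt N$, their \emph{distance}. This satisfies the triangle inequality. It does not increase when a conditionally independent term is added to both sequences.

Put $\bar S_f=S_f-E[S_f|M_u]$ and $A_f=E[S_f|M_f]-E[S_f|M_u]$. Given $M_u$, these are centered, and independent for different $f$. Talagrand's inequality, applied given $M_f$, shows that $\bar S_f$ is within distance $(\sigma^2\delta_f^*)^{1/2}$ of $A_f+\cN(0,\sigma^2)$. Applied to $G_f$ given $M_u$, it shows that $\bar S_f+\cN(0,\sigma^2)$ is within distance $(2V\delta_f)^{1/2}$ of $\cN(0,V+\sigma^2)$. Let
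\[
e_f=\sqrt{2V}\big(\sqrt{\delta_f}+\sqrt{\delta_f^*}\big),
\]
and let $\approx$ mean distance at most $e_f$. We have shown that
\begin{align}
\bar S_f&\approx A_f+\cN(0,\sigma^2),\label{eq:split}\\
A_f+\cN(0,2\sigma^2)&\approx\cN(0,2\sigma^2+1-\theta^2).\label{eq:absorb}
\end{align}

Divide the children into groups of two or three, and consider $\sum_{f\in J}\bar S_f$ for one group $J$. Apply \eqref{eq:split} to each term. This produces Gaussian noise of total variance $|J|\sigma^2\ge2\sigma^2$. Now absorb the $A_f$ into this noise one at a time, using \eqref{eq:absorb}. Each step increases the variance of the noise, so the next step is possible. Thus the sum over $J$ is within distance $2\sum_Je_f$ of $\cN(0,|J|V)$. The square of this is at most $12\sum_Je_f^2$.

Couple the groups independently, given $M_u$. The coupling errors are centered, so the squared distances add. Hence the squared distance from $\sum_f\bar S_f$ to $\cN(0,dV)$ is at most
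\[
12\sum_fe_f^2\le48V\sum_f(\delta_f+\delta_f^*).
\]
The smoothing inequality, with noise variance $\zeta dV=\sqrt d\,V$, now gives \eqref{eq:deltaup}.

\emph{Summation.} For large $K$ we have $48/\sqrt d\le\frac13$. Summing \eqref{eq:deltaup} over all hidden nodes then gives $\sum_u\delta_u^*\le\frac12\sum_v\delta_v$. Combine this with \eqref{eq:alphaup} and with the bounds on $S'_v$. We obtain \eqref{eq:pen} with $\pi_v=4/d+\omega\le\frac12$, where $\omega$ is the value at the height of $v$ and is zero at the leaves. By Lemma~\ref{lem:sum}, $T_L$ is rigid.

\subsection{Part (b)}
Let $s_l$ now be the true SNR at which a node of height $l$ is observed by the leaves below it, and let $z_l=(1-\theta^2)s_l$. Then $z_1=d\theta^2$ and $z_{l+1}=d\theta^2z_l/(1+z_l)$. Therefore $z_l\to(d\theta^2-1)^+$.

This limit is less than $\theta/2$. Indeed, if it is positive then $\theta>1/\sqrt d$, and the limit is less than $1/(2\sqrt d)$ by hypothesis. For a link at the root we have $s_A=s_{L-1}$ and $s_B\le s_L$. So Theorem~\ref{thm:nec} applies for all large $L$.

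\subsection{Part (c)}
The same recursion gives $s_l\le(d\theta^2)^l/(1-\theta^2)$. Fix a height $l_0\ge1$. Each node $v$ of height $m>l_0$ replaces $Z_v^N$ in \eqref{eq:model} by a uniform word of its own random Gaussian codebook, of rate $s_m/2$. The root replaces its own sequence in the same way. Each of these nodes sends its children its own index and those of its ancestors. A node of height $l_0$ computes its parent's sequence from the indices and adds true Gaussian noise. Below that height the scheme is uncoded.

Consider the joint contribution of the noises at $v$ and at its descendants to the leaves below $v$. We show by induction on the height that its law is nominal up to vanishing total variation. The contributions of the children are independent and, by induction, may be replaced by nominal ones. They then form a memoryless Gaussian channel for the codeword of $v$. Its mutual information is at most $\frac12\log(1+s_m)<s_m/2$, so soft covering applies.

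As in Appendix~\ref{app:nec}, we fix codebooks for which all powers are $1+o(1)$, so the uncoded links keep their rates. A link entering height $l\ge l_0$ costs at most
\[
\sum_{m>l}\frac{s_m}2\le\frac{(d\theta^2)^{l+1}}{2(1-\theta^2)(1-d\theta^2)} .
\]
Choose $l_0$, independently of $L$, so that this is at most half of the uncoded rate. For $L>l_0$, the links entering height $l_0$ form a fraction at least $d^{-l_0}/2$ of all links. Hence $R^*(T_L)\le(1-d^{-l_0}/4)\,C(T_L)$.

\end{document}
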